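\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Sup}{\overline{\Sigma}}
\newcommand{\Slow}{\underline{\Sigma}}
\newcommand{\Pup}{\overline{P}}
\newcommand{\Plow}{\underline{P}}

\title{\large\bfseries JOINT RANGE OF R\'ENYI ENTROPIES BY COUNTING SIGN CHANGES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For distributions on a fixed finite set, the joint range of finitely many
R\'enyi entropies of distinct positive orders is the region between two graphs,
both parametrized by mixtures of uniform distributions. Harremo\"es treated two
and three orders by a topological method, and the corresponding boundary for
power sums goes back to Ursell. We give a short proof, for any number of
orders, based on Rolle's theorem and compactness. It also shows that the upper
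and lower bounds for three orders are interchanged in the arXiv version of
Harremo\"es's paper.

\smallskip
\noindent\emph{Keywords:} R\'enyi entropies, information diagram, sign changes,
power sums.
\end{abstract}

\section{INTRODUCTION}

A probability vector $P=(p_1,\dots,p_n)$ has the R\'enyi entropies
\[
H_\alpha(P)=\frac{1}{1-\alpha}\log\sum_i p_i^\alpha ,\qquad
\alpha\in(0,\infty)\setminus\{1\},
\]
with the limiting cases $H_1(P)=-\sum_i p_i\log p_i$ and
$H_\infty(P)=-\log\max_i p_i$. Logarithms are natural. These quantities are
continuous and symmetric in $P$ and non-increasing in $\alpha$. We write
$U_k=(\frac1k,\dots,\frac1k,0,\dots,0)$ for the uniform distribution on the
first $k$ points, and $\Delta_{k_1,\dots,k_\ell}$ for the set of mixtures of
$U_{k_1},\dots,U_{k_\ell}$.

Entropies of different orders constrain one another. The possible pairs
$(H_1,H_2)$ were described by Harremo\"es and Tops\o e \cite{HT}. General pairs
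of orders are covered by \cite{BS,SI}, and closely related inequalities are
proved in \cite{C}. Triples arise when $H_1$ is to be estimated from $H_2$ and
$H_3$ \cite{Z}. Harremo\"es \cite{H} studied pairs and triples by computing
boundaries of oriented simplices, and pointed out that his method extends to
more orders. For triples the result reads as follows. The direction of the
inequalities has been corrected here, as explained in Section~\ref{sec:three}.

\begin{theorem}\label{thm:three}
Let $n\ge3$ and $0<\alpha_1<\alpha_2<\alpha_3\le\infty$. For each distribution
$Q$ on $n$ points there are unique
\[
\Plow\in\bigcup_{k=3}^{n}\Delta_{k,k-1,1}
\qquad\text{and}\qquad
\Pup\in\bigcup_{k=2}^{n-1}\Delta_{n,k,k-1}
\]
with the same entropies of orders $\alpha_1$ and $\alpha_2$ as $Q$. They depend
continuously on these two entropies, and
\[
H_{\alpha_3}(\Plow)\le H_{\alpha_3}(Q)\le H_{\alpha_3}(\Pup).
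\]
The images of the two unions make up the boundary of the range of
$(H_{\alpha_1},H_{\alpha_2},H_{\alpha_3})$.
\end{theorem}

In the language of power sums the problem is older. Acevedo, Blekherman, Debus
and Riener \cite{ABDR} credit the description of the boundary, for any number
of positive real exponents, to Ursell \cite{U}. (We rely on their account and
have not examined Ursell's proof.) They reprove it for integer exponents by
Morse theory, following Arnold, Givental and Kostov.

Below we determine the range for any number of positive orders by looking at
the signs in the difference of two decreasing vectors. A first lemma says that
these signs decide which vector has the larger entropy. Its idea is classical
in the theory of Chebyshev systems \cite{KS}, and Eskenazis, Nayar and Tkocz
\cite{ENT} used it for an analogous theorem on moments of log-concave
functions. A second lemma says that an alternating pattern of signs can be
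realized by a small move that keeps the lower orders fixed. It is proved by a
nearest point argument, and it takes the place of the topology in
\cite{H,ABDR}. The extremal distributions are those for which the move is
impossible.

\section{SIGN CHANGES AND MIXTURES OF UNIFORM DISTRIBUTIONS}

Fix $n\ge2$ and orders $0<\alpha_1<\dots<\alpha_m<\infty$. A vector
$X\in\mathbb R^n$ is \emph{ordered} if $x_1\ge\dots\ge x_n\ge0$. For $t\ge0$
put
\[
f_0(t)=t,\qquad f_j(t)=\frac{t^{\alpha_j}-t}{\alpha_j-1}\quad(1\le j\le m),
\]
where $f_j(t)=t\log t$ if $\alpha_j=1$. In either case
$f_j''(t)=\alpha_jt^{\alpha_j-2}$ for $t>0$. Let $F_j(X)=\sum_if_j(x_i)$. Thus
$F_0$ is the total mass, and on probability vectors $F_j$ is a strictly
\emph{decreasing} function of $H_{\alpha_j}$ for $j\ge1$. For $0\le r\le m$ we
write
\[
X\sim_rY\quad\text{if}\quad F_j(X)=F_j(Y)\text{ for }0\le j<r .
\]
Zero entries are ignored when sign changes are counted, and the \emph{leading
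sign} of a vector is the sign of its first non-zero entry.

We need two elementary facts. First, a non-trivial linear combination of $r$
distinct real powers of $t$ has at most $r-1$ positive zeros: divide by one of
the powers, differentiate, and use Rolle's theorem and induction. Second, if
$X$ and $Y$ are ordered and $Y-X$ has opposite signs at positions $i<k$, then
\begin{equation}\label{eq:sep}
y_i>x_i\ge x_k>y_k\qquad\text{or}\qquad x_i>y_i\ge y_k>x_k .
\end{equation}

\begin{lemma}\label{lem:compare}
Let $X\ne Y$ be ordered and $X\sim_rY$. Then $Y-X$ has at least $r$ sign
changes. If it has exactly $r$, then $F_r(Y)-F_r(X)$ is non-zero and has the
leading sign of $Y-X$.
\end{lemma}

\begin{proof}
The second claim implies the first, since $s<r$ sign changes would give
$F_s(Y)\ne F_s(X)$. It is obvious for $r=0$, so assume that there are exactly
$r\ge1$ sign changes. The non-zero entries of $Y-X$ form runs of constant sign,
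numbered $0,\dots,r$. By \eqref{eq:sep} there are points
$\infty=t_0>t_1>\dots>t_r>t_{r+1}=0$ such that $x_i$ and $y_i$ lie in
$[t_{\ell+1},t_\ell]$ for every $i$ in run $\ell$.

Choose $c_0,\dots,c_r$, not all zero, so that $g=\sum_jc_jf_j$ satisfies the
$r$ linear conditions $g'(t_1)=\dots=g'(t_r)=0$. Since $g'$ cannot be a
non-zero constant, the combination
$g''(t)=\sum_{j=1}^rc_j\alpha_jt^{\alpha_j-2}$ is non-trivial. By Rolle's
theorem it vanishes in each of the $r-1$ open intervals between
$t_1,\dots,t_r$. Hence it has no other positive zeros, and $c_r\ne0$. Normalize
so that $c_r=1$. Then $g''>0$ on $[t_1,\infty)$, and $t_1,\dots,t_r$ are simple
zeros of $g'$ and its only zeros. So $g$ is strictly increasing on
$[t_1,\infty)$, strictly decreasing on $[t_2,t_1]$, and so on. Consequently, in
\[
F_r(Y)-F_r(X)=\sum_i\bigl(g(y_i)-g(x_i)\bigr)
\]
each term with $y_i\ne x_i$ is non-zero and has the leading sign of $Y-X$.
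\end{proof}

A \emph{zigzag} is a non-zero vector whose non-zero entries alternate in sign.
Let $B(X,Y)$ be the closed box of vectors whose $i$th entry lies between $x_i$
and $y_i$ for every $i$. If $X$ and $Y$ are ordered and $Y-X$ is a zigzag, then
every vector in the box is ordered. Indeed,
$\min(x_i,y_i)\ge\max(x_{i+1},y_{i+1})$ is clear when $Y-X$ vanishes at $i$ or
at $i+1$, and otherwise it follows from \eqref{eq:sep}.

\begin{lemma}\label{lem:move}
Let $X$ and $Y$ be ordered, and let $Y-X$ be a zigzag with $r\le m$ sign
changes. Then $B(X,Y)$ contains vectors $Z\sim_rX$, arbitrarily close to $X$,
for which $F_r(Z)-F_r(X)$ is non-zero and has the leading sign of $Y-X$.
\end{lemma}

\begin{proof}
It is enough to find one $Z\ne X$ in the box with $Z\sim_rX$. For then $Z-X$
has at least $r$ sign changes by Lemma~\ref{lem:compare}, so it has the same
signs as $Y-X$, and that lemma gives the sign of $F_r(Z)-F_r(X)$. Closeness to
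$X$ is obtained by replacing $Y$ with $X+\varepsilon(Y-X)$.

We use induction on $r$. For $r=0$ take $Z=Y$. For $r\ge1$ and $\delta>0$, let
$W$ be a point nearest to $Y$, in Euclidean distance, of the compact set
\[
C_\delta=\bigl\{V\in B(X,Y):\ V\sim_{r-1}X,\ \
|F_{r-1}(V)-F_{r-1}(X)|\le\delta\bigr\},
\]
which contains $X$. Suppose that $Y-W$ still has $r+1$ non-zero entries.
Replacing the first or the last of them by zero gives two zigzags with $r-1$
sign changes and opposite leading signs. By the induction hypothesis we can
therefore move $W$ inside $B(W,Y)$, keeping $F_j$ fixed for $j<r-1$, so that
$F_{r-1}$ changes by an arbitrarily small amount \emph{of either sign}. For one
of the two signs the new point is in $C_\delta$. It is nearer to $Y$, a
contradiction.

Hence $w_i=y_i\ne x_i$ for some $i$, so $W$ stays away from $X$ uniformly in
$\delta$. Any limit point of $W$ as $\delta\to0$ will serve as $Z$.
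\end{proof}

It remains to see which signs are available at a given distribution. By
symmetry we only consider ordered probability vectors. Such a vector is a
mixture of $U_1,\dots,U_n$ in exactly one way, namely
$P=\sum_kk(p_k-p_{k+1})U_k$ with $p_{n+1}=0$. The indices that occur form the
set
\[
S(P)=\{k:\ p_k>p_{k+1}\}.
\]
Call a set $\{k,k+1\}$ of integers a \emph{pair}. Let $\Sup$ and $\Slow$
consist of the ordered probability vectors $P$ for which $S(P)$ can be covered
as in the following table.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c|c}
 & $m=2d$ & $m=2d+1$ & word of $m+1$ signs\\ \hline
$\Sup$ & $d$ pairs & $\{n\}$ and $d$ pairs & $-+-\cdots$\\
$\Slow$ & $\{1,n\}$ and $d-1$ pairs & $\{1\}$ and $d$ pairs & $+-+\cdots$
\end{tabular}
\end{center}
This is Gale's evenness condition for cyclic polytopes, whose role in the
problem is known from \cite{ABDR}. The last column attaches an alternating word
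to each of the two sets.

\begin{lemma}\label{lem:words}
Let $\Sigma$ be $\Sup$ or $\Slow$, let $\sigma$ be its word, and let $P$ be an
ordered probability vector. If $P\in\Sigma$, there is no ordered $Y$ for which
$\sigma$ is a subsequence of the signs of $Y-P$. If $P\notin\Sigma$, there is
an ordered $Y$ for which $Y-P$ is a zigzag with signs $\sigma$.
\end{lemma}

\begin{proof}
Let $s$ be the number of minus signs in $\sigma$. Let $E\subseteq\{1,n\}$
contain $1$ exactly when $\sigma$ begins with a plus, and $n$ exactly when it
ends with a plus. In all four cases of the table, $P\in\Sigma$ means that
$S(P)\setminus E$ can be covered by $s-1$ pairs. Covering greedily from the
left, we see that $P\notin\Sigma$ if and only if
\begin{equation}\label{eq:spread}
S(P)\setminus E\text{ contains $s$ numbers, no two of them consecutive.}
\end{equation}

Suppose that $\sigma$ occurs in $Y-P$. If $y_i<p_i$ and $k$ is the last index
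with $p_k=p_i$, then $k\in S(P)$ and $Y-P$ is negative at all of $i,\dots,k$.
So each minus in the occurrence can be shifted to a position in $S(P)$ without
reaching a plus. The plus signs keep these $s$ positions apart and outside $E$,
and \eqref{eq:spread} holds.

Conversely, given \eqref{eq:spread}, put the minus signs of $\sigma$ at those
$s$ positions. Put an initial plus, if there is one, at position $1$, and every
other plus directly after the preceding minus. Change $P$ by $\pm\varepsilon$
accordingly. An entry that is lowered is positive and last among its equals,
and an entry that is raised is first among its equals. So the result is ordered
for small $\varepsilon>0$.
\end{proof}

Let $\Psi_r=(H_{\alpha_1},\dots,H_{\alpha_r})$, and let
$R_r\subseteq\mathbb R^r$ be its range on distributions on $n$ points. Here
$R_0=\mathbb R^0$ is a single point. The three lemmas give the general result,
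in which we also allow the last order to be infinite.

\begin{theorem}\label{thm:main}
Let $n\ge2$, $m\ge1$ and $0<\alpha_1<\dots<\alpha_m\le\infty$.
\begin{enumerate}
\item[(a)] The map $\Psi_{m-1}$ takes each of $\Slow$ and $\Sup$
homeomorphically onto $R_{m-1}$. Denote the inverses by $h\mapsto\Plow_h$ and
$h\mapsto\Pup_h$.
\item[(b)] For $h\in R_{m-1}$, the values of $H_{\alpha_m}$ on the ordered
probability vectors $P$ with $\Psi_{m-1}(P)=h$ form the interval
$[H_{\alpha_m}(\Plow_h),H_{\alpha_m}(\Pup_h)]$. If $\alpha_m<\infty$, then
$\Plow_h$ is the only minimizer and $\Pup_h$ is the only maximizer.
\item[(c)] The boundary of $R_m$ in $\mathbb R^m$ is $\Psi_m(\Slow\cup\Sup)$.
\end{enumerate}
\end{theorem}

\begin{proof}
First let $\alpha_m<\infty$. The ordered probability vectors with
$\Psi_{m-1}(P)=h$ form a non-empty compact set $K$, which is an equivalence
class of ordered vectors under $\sim_m$. Let $P\in K$.
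\begin{enumerate}
\item[(i)] Suppose that $P\in\Sup$, and let $Q\in K\setminus\{P\}$. By
Lemma~\ref{lem:compare}, $Q-P$ has at least $m$ sign changes. By
Lemma~\ref{lem:words}, it avoids the word $-+-\cdots$ of length $m+1$. So it
has exactly $m$ sign changes and leading sign plus. Lemma~\ref{lem:compare}
gives $F_m(Q)>F_m(P)$, that is, $H_{\alpha_m}(Q)<H_{\alpha_m}(P)$.
\item[(ii)] Suppose that $P\notin\Sup$. By Lemmas~\ref{lem:words}
and~\ref{lem:move} there are $Z\in K$ arbitrarily close to $P$ with
$F_m(Z)<F_m(P)$, that is, $H_{\alpha_m}(Z)>H_{\alpha_m}(P)$.
\end{enumerate}
A maximizer of $H_{\alpha_m}$ on $K$ exists and lies in $\Sup$ by (ii). By (i)
it is the only maximizer and the only point of $K\cap\Sup$. Reversing signs
gives the same for the minimizer and $\Slow$. Thus $\Psi_{m-1}$ is a continuous
bijection from each of these sets onto $R_{m-1}$. They are finite unions of
simplices, hence compact, and (a) follows. The compact set $H_{\alpha_m}(K)$
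has no gap, since (ii) would apply to a preimage of the lower end of the gap.
This proves (b).

Now let $\alpha_m=\infty$. Part (a) does not involve $\alpha_m$. For $\alpha>1$
we have $H_\infty\le H_\alpha\le\frac{\alpha}{\alpha-1}H_\infty$, so
$H_\alpha\to H_\infty$ uniformly on $K$. The compact set $H_\infty(K)$ is
therefore the limit of the intervals $[H_\alpha(\Plow_h),H_\alpha(\Pup_h)]$,
which gives (b).

By (a) and (b), $R_m$ is the compact region between the continuous graphs
$\Psi_m(\Slow)$ and $\Psi_m(\Sup)$ over $R_{m-1}$. Both graphs belong to its
boundary, and (c) is clear for $m=1$. For $m>1$, induction and the uniqueness
in (b) show that a boundary point of $R_{m-1}$ has only one ordered preimage.
If $(h,t)$ lies strictly between the graphs, then $h$ has several. So $h$ is
interior to $R_{m-1}$, and by continuity $(h,t)$ is interior to $R_m$.
\end{proof}

\section{THE CASE OF TWO R\'ENYI ENTROPIES}

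For $m=2$ the table gives $\Sup=\bigcup_{k=1}^{n-1}\Delta_{k+1,k}$ and
$\Slow=\Delta_{n,1}$. A vector $P\in\Delta_{k+1,k}$ other than $U_{k+1}$ has
$p_1\le1/k$ and is supported on at most $k+1$ points, so
$\log k\le H_{\alpha_1}(P)<\log(k+1)$. Theorem~\ref{thm:main} thus contains the
bounds of \cite[Theorems 3 and 4]{H} for a fixed number of points.

\begin{theorem}
Let $0<\alpha_1<\alpha_2\le\infty$ and $0\le h\le\log n$. Among distributions
on $n$ points with $H_{\alpha_1}=h$, the entropy $H_{\alpha_2}$ is minimized by
a mixture of $U_1$ and $U_n$. It is maximized by a mixture of $U_k$ and
$U_{k+1}$, where $\log k\le h<\log(k+1)$ (by $U_n$ itself if $h=\log n$).
\end{theorem}

The remaining part of \cite[Theorem 4]{H} concerns an unrestricted number of
points. We include a proof, with the same extremal family as in \cite{H}.

\begin{theorem}
Let $0<\alpha<\beta\le\infty$ and $h>0$. Every finitely supported distribution
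$P$ with $H_\alpha(P)=h$ satisfies
\[
H_\beta(P)>
\begin{cases}
0,&\alpha\le1,\\[2pt]
\dfrac{1-1/\alpha}{1-1/\beta}\,h,&\alpha>1,
\end{cases}
\]
and the right-hand side is the infimum over all such $P$.
\end{theorem}

\begin{proof}
Since $P$ is not a point mass, $H_\beta(P)>0$. For $\gamma>1$ we have
$(1-1/\gamma)H_\gamma(P)=-\log\|P\|_\gamma$, so for $\alpha>1$ the claim is the
norm inequality $\|P\|_\beta<\|P\|_\alpha$.

For large $N$ the intermediate value theorem gives $t_N\in[0,N/(N+1)]$ such
that the distribution $P_N=(1-t_N,t_N/N,\dots,t_N/N)$ on $N+1$ points has
$H_\alpha(P_N)=h$. If $\alpha>1$, its last $N$ entries have $\gamma$-norm at
most $N^{1/\gamma-1}\to0$ for $\gamma=\alpha,\beta$. Hence $\|P_N\|_\beta$
tends to the constant value of $\|P_N\|_\alpha$, as required.

If $\alpha\le1$, then $h\ge H_1(P_N)\ge t_N\log N$, so $t_N\to0$. Lowering
$\beta$ can only increase $H_\beta$, so we may assume $\beta\ne1,\infty$. The
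last $N$ entries of $P_N$ contribute at most
$N^{\alpha-\beta}\sum_ip_i^\alpha=N^{\alpha-\beta}e^{(1-\alpha)h}\to0$ to
$\sum_ip_i^\beta$. This sum therefore tends to $1$, and $H_\beta(P_N)\to0$.
\end{proof}

\section{THE CASE OF THREE R\'ENYI ENTROPIES}\label{sec:three}

For $m=3$ and $n\ge3$ the table gives
\[
\Slow=\bigcup_{k=3}^{n}\Delta_{k,k-1,1},\qquad
\Sup=\bigcup_{k=2}^{n-1}\Delta_{n,k,k-1},
\]
so Theorem~\ref{thm:three} is a special case of Theorem~\ref{thm:main}. A
vector in $\Slow$ stays in $\Slow$ when a zero is appended. By uniqueness, the
lower bound is therefore unchanged when $n$ increases.

Section 4 of the arXiv version of \cite{H} finds the same two surfaces, but
assigns the upper bound to $\bigcup\Delta_{k,k-1,1}$ and the lower bound to
$\bigcup\Delta_{n,k,k-1}$. A classical solution of the Prouhet--Tarry--Escott
problem confirms that the labels must be exchanged. Take the orders $2,3,4$ and
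\[
P=\tfrac1{22}(11,7,4,0)\in\Delta_{3,2,1},\qquad Q=\tfrac1{22}(10,9,2,1).
\]
In both integer vectors the squares add up to $186$ and the cubes to $1738$, so
$P$ and $Q$ agree in $H_2$ and $H_3$. The fourth powers add up to $17298$ and
$16578$ respectively. Hence $H_4(P)<H_4(Q)$, and $P$ does not give an upper
bound.

\section{DISCUSSION}

The arguments in \cite{H,ABDR} start from the Jacobian of the entropy or power
sum map. They then need a global step to select the simplices that lie on the
boundary. In \cite{H} this is a cancellation of oriented simplices. In
\cite{ABDR} it is a Morse theoretic proof that the fibres are connected, with
separate treatment of the singular fibres. Here Lemma~\ref{lem:compare}
compares a candidate directly with every competitor, and Lemma~\ref{lem:move}
improves every other point without any rank condition. Equal probabilities,
zero probabilities and the order $1$ thus need no separate treatment. For
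$m=2$, Lemma~\ref{lem:move} varies three coordinates, as Berry and Sanders do
in \cite{BS}. The induction gives such a variation for every $m$ without
computing it.

\end{document}
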